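# The Price of Exact Uniformity in Variable-Length Intrinsic Randomness for Generic and Algebraic Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping turns $n$ symbols of a known memoryless source, with $k$ letters of positive probability, into a string that should be uniform given its length. Its redundancy is the input entropy minus the mean output length. Under exact uniformity, the least redundancy is known to be $\frac{k-1}{2}\log n+O(1)$ for almost every source. We ask how small a positive average variational distance can be and still lower this cost. For almost every source with $k\ge3$, the answer is $\exp(-\Theta(n^k))$. There are constants $c<C$ such that distance $\exp(-cn^k)$ reduces the least redundancy to $\frac12\log n+O(1)$, whereas distance $\exp(-Cn^k)$ forces exact uniformity for large $n$. We also prove that nonuniform sources with rational, or more generally algebraic, probabilities have no such jump. For each of them, the least redundancy under exact uniformity is $\frac12\log n+O(1)$, whatever the alphabet size.

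## I. Introduction

In variable-length intrinsic randomness, a block of source symbols is converted into a string of random digits whose length may depend on the block. Three requirements on the output have been studied:

- (i) it is exactly uniform given its length (e.g. [4], [5], [6]);
- (ii) it is close to uniform for every length (e.g. [2], [3], [7]);
- (iii) it is close to uniform on average over the length (e.g. [1]).

Consider a memoryless source with $k$ letters and entropy $H$. For (i), the procedure of Elias [4] has mean length $nH-\frac{k-1}{2}\log n+O(1)$. It is optimal among mappings that work for all sources [5], [6]. Seroussi and Weinberger [6] showed that, for almost every source, knowing the source does not help.

For (ii), Vembu and Verdú [2] and Han [3] determined the first-order rate. For binary output, the one-shot construction of Li and Anantharam [7] loses at most $\log n+2\log(1/\epsilon)+O(1)$ bits at distance $\epsilon$.

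For (iii), Yoshizawa, Saito, and Matsushima [1] gave a general formula for the rate when a positive average variational distance is allowed. For a memoryless source this rate is infinite, because one rare sequence can be sent to an arbitrarily long string. Li and Anantharam [7, footnote 1] pointed out this feature of averaged criteria. However, the device needs a distance of about $p_{\min}^n$, where $p_{\min}$ is the least letter probability. Below $p_{\min}^n/2$ the criterion of [1] gives a finite optimum, and the entire error allowance is less than the probability of any single sequence.

Is such a small positive value any better than zero, and if so, when does it stop being better? We prove two results.

- (A) For almost every source with $k\ge3$, the advantage ends at distance $\exp(-\Theta(n^k))$. Above this scale the least redundancy is $\frac12\log n+O(1)$. Below it, the least redundancy is that of Elias's procedure.
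- (B) For every nonuniform source with algebraic probabilities, the least redundancy is $\frac12\log n+O(1)$ even at distance zero.

Result (A) measures the stability of the converse in [6]: it fails under errors far smaller than exponential. Result (B) shows that the exceptional set in [6] matters, since it contains every source specified by fractions. For example, distinct types have distinct sequence probabilities under $(2,3,5,7)/17$, so Elias's procedure gains nothing by merging equiprobable sequences. It loses $\frac32\log n+O(1)$ digits, while the optimum is $\frac12\log n+O(1)$.

Our construction slices the information spectrum, as in [1] and [3], and labels each slice as Elias does. The new step uses atypical sequences, which are numerous but carry almost no probability, to equalize the output probabilities. The attainable accuracy then becomes a question about values of integer polynomials.

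Sections II and III recall the results that we use. Section IV formulates the problem and states the main theorems, which are proved in Section V. Section VI discusses them, and Section VII concludes.

## II. Exact Generation and One-to-One Coding: Review

Let $\mathcal X=\{1,\dots,k\}$ with $k\ge2$. Let $X^n$ be i.i.d. with distribution $P=(p_1,\dots,p_k)$ and entropy $H$ per letter. All $p_a$ are positive, and "almost every $P$" refers to Lebesgue measure on the simplex. The output alphabet $\mathcal U$ has $K\ge2$ letters, and $\log$ has base $K$. Constants may depend on $P$ and $K$, but not on $n$ or on the allowed distance.

For a mapping $\varphi_n:\mathcal X^n\to\mathcal U^*$, let $L$ be the length of $\varphi_n(X^n)$. The mapping is *exact* if any two strings of equal length have equal probability. It is *universal* if it is exact for every $P$.

**Theorem 1 ([4], [6]).** For every $P$, the largest value of $\mathbb E[L]$ over universal mappings is $nH-\frac{k-1}{2}\log n+O(1)$.

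List $\mathcal X^n$ in order of decreasing probability, and let $\operatorname{rank}(x^n)\ge1$ be the position of $x^n$. Szpankowski and Verdú's evaluation of optimal one-to-one codes gives the following.

**Theorem 2 ([8]).** If $P$ is nonuniform, then $\mathbb E[\log\operatorname{rank}(X^n)]=nH-\frac12\log n+O(1)$.

## III. Transcendence Type: Review

The *size* of a nonzero integer polynomial $Q$ is $\operatorname{sz}(Q)=\deg Q+\ln\|Q\|_1$, where $\deg Q$ is the total degree and $\|Q\|_1$ is the sum of the absolute values of the coefficients. Set $\operatorname{sz}(0)=0$. Note that $\operatorname{sz}(QQ')\le\operatorname{sz}(Q)+\operatorname{sz}(Q')$.

**Definition 1.** A point $\xi\in\mathbb R^{k-1}$ has *minimal transcendence type* if there is a constant $C_0$ such that
$$|Q(\xi)|\ge\exp(-C_0\operatorname{sz}(Q)^k)\tag{1}$$
for every nonzero integer polynomial $Q$ in $k-1$ variables.

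**Theorem 3 (Mikhailov [9]).** Almost every $\xi\in\mathbb R^{k-1}$ has minimal transcendence type.

The statement in [9] uses the largest absolute coefficient in place of $\|Q\|_1$, and implies the form above. Nesterenko [10] had earlier proved the one-variable case and obtained the exponent $k+1$ in higher dimensions.

## IV. Redundancy of $\epsilon$-Variable-Length Intrinsic Randomness

### A. Problem Formulation

When $\mathbb P[L=m]>0$, let $d_m$ be the variational distance between the law of $\varphi_n(X^n)$ given $L=m$ and the uniform law on $\mathcal U^m$. Put $d_{\max}=\max_m d_m$. The average variational distance of [1] is
$$\bar d=\sum_m\mathbb P[L=m]\,d_m=\frac12\sum_m\sum_{u\in\mathcal U^m}\left|\mathbb P[\varphi_n(X^n)=u]-\frac{\mathbb P[L=m]}{K^m}\right|.\tag{2}$$

**Definition 2.** The *redundancy at distance $\epsilon$* is
$$R_n(\epsilon)=nH-\sup\{\mathbb E[L]:\varphi_n\text{ satisfies }\bar d\le\epsilon\}.$$

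**Remark 1.** Send a least likely sequence to a very long string, and all other sequences to the null string. This gives $\bar d\le p_{\min}^n$, so $R_n(\epsilon)=-\infty$ for $\epsilon\ge p_{\min}^n$. We therefore consider $\epsilon\le p_{\min}^n/2$.

### B. Main Results

Put $\xi=(p_1/p_k,\dots,p_{k-1}/p_k)$. The map $P\mapsto\xi$ is a diffeomorphism onto the positive orthant. By Theorem 3, the next theorem therefore applies to almost every $P$.

**Theorem 4.** Suppose that $\xi$ has minimal transcendence type. There are constants $0<c<C$ such that the following hold for all large $n$.

(a) If $\exp(-cn^k)\le\epsilon\le p_{\min}^n/2$, then
$$R_n(\epsilon)=\tfrac12\log n+O(1).$$

(b) If $0\le\epsilon\le\exp(-Cn^k)$, then every mapping with $\bar d\le\epsilon$ is universal, and
$$R_n(\epsilon)=\tfrac{k-1}{2}\log n+O(1).$$

*Proof:* See Sections V-B and V-C.

**Theorem 5.** Suppose that $P$ is nonuniform and that $p_1,\dots,p_k$ are algebraic numbers. Then
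$$R_n(\epsilon)=\tfrac12\log n+O(1)\qquad(0\le\epsilon\le p_{\min}^n/2).$$
In particular, this redundancy is attained by exact mappings.

*Proof:* See Section V-D.

**Remark 2.** The proofs give both theorems with $d_{\max}$ in place of $\bar d$. For that criterion, the upper limit $p_{\min}^n/2$ can be raised to $1/n$.

## V. Proofs of Main Results

Both theorems concern nonuniform sources, since (1) makes the coordinates of $\xi$ algebraically independent.

### A. A Packing Lemma

**[Definitions of notation]**

- A *type* $t$ is a vector of letter counts with sum $n$. The set of sequences of type $t$ is $\mathcal T_t$, and $T$ is the type of $X^n$.
- For a vector $v$, write $p^v=\prod_a p_a^{v_a}$ and $\chi(v)=-\log p^v$. Thus $\chi$ is linear. The norm $\|\cdot\|$ is the maximum norm.
- $\Gamma=\{v\in\mathbb Z^k:\sum_a v_a=0\}$, and $\Gamma_{\mathbb R}$ is its real span.
- Fix letters $a,a'$ with $p_a>p_{a'}$. Let $v_0=e_{a'}-e_a$, where $e_a$ is a unit vector, and let $\beta=p^{v_0}\in(0,1)$.
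- A type $t$, or a sequence of that type, is *typical* if $\|t-nP\|\le n^{2/3}$. The number of typical sequences is $N$.

Hoeffding's inequality gives
$$\mathbb P[T\text{ is not typical}]\le2k\exp(-2n^{1/3}).\tag{3}$$

Given a finite nonempty set $\mathcal B\subset\Gamma$ and positive integers $D,i_0,I$, let $\mathcal F$ be the set of numbers
$$1+\sum_{i=i_0}^{I}\sum_{b\in\mathcal B}f_{i,b}\,p^{iv_0+b},\qquad f_{i,b}\in\{0,\dots,D\}.\tag{4}$$
Given also $A\ge2$, let $\mathcal G$ be the set of sums $\sum_{v\in\Gamma}g_vp^v$ with integer coefficients in which every nonzero term satisfies
$$\|v\|\le AI,\qquad\chi(v)\ge I/A,\qquad|g_v|\le K^{(1-1/A)\chi(v)}.\tag{5}$$
Elements of $\mathcal F$ make a coarse adjustment. Elements of $\mathcal G$ make a fine one, and their coefficients may be negative and exponentially large.

**Lemma 1.** Let $P$ be nonuniform, and fix $\mathcal B,D,A$. There are $i_0=i_0(P,\mathcal B,D)$ and $\gamma=\gamma(P,A)>0$ such that the following holds with $I=\lfloor\gamma n\rfloor$, for any constants $\delta>0$ and $h\ge1$ and all large $n$.

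Let $\eta\in[0,1/3]$. Suppose that the typical types are divided into groups satisfying two conditions.

- (C1) The integer $\lfloor\chi(t)/\delta\rfloor$ is constant on each group, and each of its values is taken by at most $h$ groups.
- (C2) Each group $j$ has a number $w_j>0$ such that, for every type $t$ in the group, some $F_t\in\mathcal F$ and $G_t\in\mathcal G$ satisfy
$$|p^t(F_t+G_t)-w_j|\le\eta w_j.$$

Then some mapping satisfies $d_{\max}\le2\eta$ and $\mathbb E[L]\ge nH-\frac12\log n-O(1)$. The implied constant does not depend on $\eta$.

*Proof:*

**[Sizes of the type classes]**

Fix $\rho\in(1,1/\beta)$. Take $\gamma$ small and $n$ large. If $t$ is typical, $v\in\Gamma$, and $\|v\|\le AI$, then $s=t+v$ is a type whose entries are at least $np_{\min}/2$, and
$$\frac{|\mathcal T_{s+v_0}|}{|\mathcal T_s|}=\frac{s_a}{s_{a'}+1}\ge\rho.$$
Adding $b\in\mathcal B$ to such a type changes the class size by a bounded factor. Hence there is $c_1=c_1(P,\mathcal B)>0$ with
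$$|\mathcal T_{t+iv_0+b}|\ge c_1\rho^i|\mathcal T_t|\qquad(0\le i\le I,\ b\in\mathcal B).\tag{6}$$
Choose $i_0\ge1$ so that $\chi(i_0v_0+b)>0$ for all $b\in\mathcal B$ and
$$D|\mathcal B|c_1^{-1}\sum_{i\ge i_0}\rho^{-i}\le\tfrac12.\tag{7}$$

For $t,v$ as above, Stirling's formula and Taylor expansion of the entropy at $P$ give
$$\log|\mathcal T_{t+v}|=nH+\chi(v)+O(\|v\|^2/n+n^{2/3}).$$
Every typical sequence has probability at least $K^{-nH-O(n^{2/3})}$, so $\log N\le nH+O(n^{2/3})$. Also $\|v\|^2/n\le A^2\gamma I$. Decreasing $\gamma$ if necessary, we obtain for large $n$
$$\log\frac{|\mathcal T_{t+v}|}{4N}\ge\chi(v)-\frac I{A^2}.$$
Define $q_s=\lfloor|\mathcal T_s|/(4N)\rfloor$ for every type $s$. The last inequality shows that coefficients obeying (5) satisfy
$$|g_v|\le q_{t+v}.\tag{8}$$
Note that $q_s=0$ when $s$ is typical.

**[Construction of the mapping]**

Let $f_{t,i,b}$ and $g_{t,v}$ be coefficients representing $F_t$ and $G_t$. Process the typical types in nondecreasing order of $\chi$. When $t$ is reached, each unused sequence of type $t$ becomes the *head* of a new bin. That bin also receives the following unused sequences:

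- $f_{t,i,b}$ sequences of type $t+iv_0+b$, for each $i$ and $b$, called *fillers of index $i$*;
- $q_s+g_{t,s-t}$ sequences of type $s$, for each $s$, called *correctors*.

We check that the supply suffices. By (8), a bin requests between $0$ and $2q_s$ correctors of type $s$. There are at most $N$ bins, so correctors use at most half of $\mathcal T_s$, and they are never typical. By (6) and (7), fillers also use at most half of $\mathcal T_s$. A filler has a strictly larger value of $\chi$ than its head, so it is requested before its own type is processed.

Put $W=\sum_s q_sp^s$. A bin with a head of type $t$ has probability $p^t(F_t+G_t)+W$. Assign this bin to the group of $t$. By (C2), every bin in group $j$ has probability in
$$[(1-\eta)(w_j+W),\ (1+\eta)(w_j+W)].\tag{9}$$

Let $M_j$ be the number of bins in group $j$. As in [4], use the base-$K$ expansion of $M_j$ to split these bins into blocks whose sizes are powers of $K$, with at most $K-1$ blocks of each size. Label the bins of a block of size $K^m$ bijectively by $\mathcal U^m$. The mapping $\varphi_n$ outputs the label of the bin containing the input. It outputs the null string if the input is in no bin.

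**[Evaluation of the variational distance]**

Trivially $d_0=0$ if length zero occurs. For $m\ge1$, each string of length $m$ labels one bin in every block of size $K^m$. By (9), the ratio between the probabilities of two such strings is at least $(1-\eta)/(1+\eta)$. Therefore
$$d_m\le1-\frac{1-\eta}{1+\eta}\le2\eta.$$

**[Evaluation of the mean length]**

Let $B$ and $J$ be the bin and group of $X^n$. For inputs in no bin, put $B=J=*$ and $M_*=1$. By (9) and $\eta\le1/3$, a bin has conditional probability at most $2/M_j$ in group $j$. Thus
$$\mathbb E[\log M_j-L\mid J=j]\le\sum_{0\le m\le\log M_j}\frac{2(K-1)K^m}{M_j}(\log M_j-m)=O(1).$$
Since $H(B\mid J)\le\mathbb E[\log M_J]$, the chain rule gives
$$\mathbb E[L]\ge nH-H(J)-H(X^n\mid B)-O(1).\tag{10}$$

Let $\mathcal E$ be the event that $X^n$ is a head or a filler. It contains every typical sequence. Revealing whether $\mathcal E$ occurs costs at most $\log2$, and by (3) its complement contributes at most $\mathbb P[\mathcal E^c]\,n\log k=o(1)$ to either entropy in (10). It therefore suffices to bound these entropies conditionally on $\mathcal E$. We use the standard inequality
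$$H(Z)\le\log(1+\mathbb E|Z-z|)+O(1),\tag{11}$$
valid for any integer-valued $Z$ and real $z$.

Give heads the index $0$. Conditionally on $\mathcal E$ and on the bin, index $i\ge i_0$ has probability at most $D\beta^i\sum_{b\in\mathcal B}p^b$. The index therefore has bounded mean, and hence bounded entropy. At most $D|\mathcal B|$ sequences in a bin share an index. It follows that $H(X^n\mid B)=O(1)$.

A sequence of index $i$ whose head has type $t$ satisfies $|\chi(T)-\chi(t)|=O(1+i)$. Moreover, $\mathbb E|\chi(T)-nH|=O(\sqrt n)$. Given $\mathcal E$, the integer $\lfloor\chi(t)/\delta\rfloor$ is therefore at mean distance $O(\sqrt n)$ from $nH/\delta$. By (11) and (C1), $H(J)\le\frac12\log n+O(1)$. Substitution in (10) completes the proof. ∎

### B. Proof of the Direct Part of Theorem 4

In case (b), Theorem 1 supplies the mapping. For case (a), we turn the lower bound (1) into an approximation theorem.

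**Lemma 2.** Suppose that $\xi$ satisfies (1). There is $c_2>0$ such that, for all large $S$ and every $z\in[0,1)$, some integer polynomial $Q$ satisfies
$$\operatorname{sz}(Q)\le S,\qquad|z-Q(\xi)|\le\exp(-c_2S^k).$$

*Proof:* See Appendix A.

Apply Lemma 1 with $\mathcal B=\{0\}$, $D=\lceil1/\beta\rceil$, $A=\max\{2,2/\chi(v_0)\}$, and $h=1$. Choose $\delta>0$ with $K^\delta-1\le\beta^{i_0-1}$. Let group $j$ consist of the typical types with $\lfloor\chi(t)/\delta\rfloor=j$, and put $w_j=K^{-j\delta}$.

For $t$ in this group, $0\le w_j/p^t-1<\beta^{i_0-1}$. Greedy expansion in the powers $\beta^{i_0},\dots,\beta^I$ has digits below $1/\beta$. It gives $F_t\in\mathcal F$ with
$$w_j/p^t-F_t=\beta^Iz_t,\qquad0\le z_t<1.$$
Apply Lemma 2 to $z_t$ with $S=\tau I$, where $\tau\in(0,1]$ is a small constant. Let $Q_t$ be the resulting polynomial, and put $G_t=\beta^IQ_t(\xi)$.

The terms of $G_t$ have exponents $v=Iv_0+v'$ with $v'\in\Gamma$ and $\|v'\|\le\tau I$. For small $\tau$ we have $\|v\|\le2I$ and $\chi(v)\ge I\chi(v_0)/2$, and the coefficients are bounded by
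$$e^{\tau I}\le K^{I\chi(v_0)/4}\le K^{\chi(v)/2}.$$
Hence $G_t\in\mathcal G$. Since $p^t\le w_j$, condition (C2) holds with $\eta=\exp(-c_2(\tau I)^k)$.

For a small $c>0$ and large $n$, Lemma 1 now gives a mapping with
$$\bar d\le d_{\max}\le\exp(-cn^k),\qquad\mathbb E[L]\ge nH-\tfrac12\log n-O(1).\qquad∎$$

### C. Proof of the Converse Part of Theorem 4

**Lemma 3.** If $P$ is nonuniform and $d_{\max}\le1/2$, then
$$\mathbb E[L]\le nH-\tfrac12\log n+\bar d\log(2k^n)+O(1).$$

*Proof:* At most $k^n$ strings occur, so $d_m\ge1-k^nK^{-m}$. Every length that occurs therefore satisfies $m\le\log(2k^n)$.

Order each $\mathcal U^m$ by the smallest rank of a preimage, placing strings without preimages last. Let $Y$ be the position of the output among the strings of its length. Then $Y\le\operatorname{rank}(X^n)$. Given $L=m$, the law of $Y$ is at distance $d_m$ from uniform on $\{1,\dots,K^m\}$, and $0\le\log Y\le m$. Hence
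$$\mathbb E[\log Y\mid L=m]\ge K^{-m}\log\big((K^m)!\big)-md_m\ge m-\log e-md_m.$$
Average over $m$ and apply Theorem 2. ∎

Every length that occurs has probability at least $p_{\min}^n$. Thus $\bar d\le p_{\min}^n/2$ implies $d_{\max}\le1/2$. By Lemma 3, every nonuniform $P$ satisfies
$$R_n(\epsilon)\ge\tfrac12\log n-O(1)\qquad(0\le\epsilon\le p_{\min}^n/2).\tag{12}$$
This completes (a).

For (b), suppose that $\varphi_n$ is not universal. Then there are two strings of equal length whose probabilities differ as polynomials in $p_1,\dots,p_k$. Their difference is homogeneous of degree $n$. It therefore equals $p_k^nQ(\xi)$ for a nonzero integer polynomial $Q$ with $\deg Q\le n$ and $\|Q\|_1\le k^n$. By (2), the triangle inequality, and (1),
$$\bar d\ge\tfrac12p_k^n|Q(\xi)|\ge\tfrac12p_k^n\exp\big(-C_0(1+\ln k)^kn^k\big)>\exp(-Cn^k)$$
for a large constant $C$. So every mapping allowed in (b) is universal, and Theorem 1 applies. ∎

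### D. Proof of Theorem 5

The converse is (12). For the direct part, we verify the hypotheses of Lemma 1 with $\eta=0$.

Suppose first that the additive group $\chi(\Gamma)$ is cyclic. Take $\delta$ smaller than its positive generator, and group the types by $\lfloor\chi(t)/\delta\rfloor$. Then $p^t$ is constant on each group, and we can take $F_t=1$ and $G_t=0$. From now on, assume that $\chi(\Gamma)$ is not cyclic.

We twice use the following fact.

(♦) *If a real linear form on $\Gamma_{\mathbb R}$ is nonnegative at every $v\in\Gamma$ with $\chi(v)>0$, then it is a nonnegative multiple of $\chi$.*

Indeed, scaling and continuity make the form nonnegative on the half-space $\chi\ge0$. It must then vanish on the boundary.

**[Definitions of notation]**

- $\mathbb F=\mathbb Q(p^v:v\in\Gamma)$. This number field contains each $p_a$, since $1/p_a=\sum_{l}p_l/p_a$.
- The monomials $p^v$, $v\in\Gamma$, span $\mathbb F$ over $\mathbb Q$. Choose $\mathcal B\subset\Gamma$, containing $0$, so that $(p^b)_{b\in\mathcal B}$ is a basis.
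- $\Sigma$ consists of the real embeddings of $\mathbb F$ and one embedding from each complex conjugate pair. We identify $\mathbb F_{\mathbb R}=\mathbb F\otimes\mathbb R$ with the product of the corresponding copies of $\mathbb R$ and $\mathbb C$.
- $\chi_\sigma(v)=-\log|\sigma(p^v)|$ for $\sigma\in\Sigma$ and $v\in\Gamma$.
- $\Sigma_1$ is the set of $\sigma$ with $\chi_\sigma=\lambda_\sigma\chi$ on $\Gamma$ for some $\lambda_\sigma\ge1$. It contains the inclusion $\mathbb F\subset\mathbb R$. Put $\Sigma_2=\Sigma\setminus\Sigma_1$.
- $|y|_*=\max_{\sigma\in\Sigma_1}|\sigma(y)|$ and $\kappa=\sum_{b\in\mathcal B}|p^b|_*$. Note that $|\beta|_*=\beta$.

The elements $p^b$ form a real basis of $\mathbb F_{\mathbb R}$. The coordinates of an element in this basis are bounded by a constant times its largest component in absolute value.

**[Choice of $F_t$]**

For $y\in\mathbb F$, take the element of $\mathbb F_{\mathbb R}$ that agrees with $y$ on $\Sigma_1$ and is zero on $\Sigma_2$. Round its coordinates to the nearest integers, and call the result $[y]\in\sum_b\mathbb Zp^b$. Then $|y-[y]|_*\le\kappa$, and the coordinates of $[y]$ are $O(1+|y|_*)$.

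Starting from $y_{i_0-1}$ with $|y_{i_0-1}|_*\le\kappa$, define $y_i=y_{i-1}/\beta-[y_{i-1}/\beta]$. Every $y_i$ satisfies $|y_i|_*\le\kappa$, and
$$\beta^{i_0-1}y_{i_0-1}=\sum_{i=i_0}^I\beta^i[y_{i-1}/\beta]+\beta^Iy_I.\tag{13}$$
The coordinates of all digits $[y_{i-1}/\beta]$ are bounded in absolute value by a positive integer $D_0$ that depends only on $P$ and $\mathcal B$.

Put $D=2D_0$, and take $i_0$ from Lemma 1. Let $F^0$ be the number (4) with all coefficients equal to $D_0$. Then $|F^0|_*\le1+D_0\kappa/(1-\beta)$.

Group the typical types by the integers
$$\lfloor\chi(t)/\delta\rfloor\quad\text{and}\quad\lfloor\arg\sigma(p^t)/\delta\rfloor\quad(\sigma\in\Sigma_1),$$
with arguments in $[0,2\pi)$. Condition (C1) holds with a constant $h$. Choose a type $t_j$ in group $j$, and put $w_j=p^{t_j}F^0$.

For $t$ in group $j$, the definition of $\Sigma_1$ gives $|p^{t_j-t}-1|_*=O(\delta)$. Fix $\delta$ so small that
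$$y_{i_0-1}=\beta^{1-i_0}(p^{t_j-t}-1)F^0$$
always satisfies $|y_{i_0-1}|_*\le\kappa$. Define
$$F_t=F^0+\sum_{i=i_0}^I\beta^i[y_{i-1}/\beta],\qquad G_t=\beta^Iy_I.$$
Then $F_t\in\mathcal F$, and (13) gives $p^t(F_t+G_t)=w_j$ exactly.

For any fixed $\gamma>0$ and all large $n$, the number $G_t$ has two properties.

- (G1) $|G_t/\beta^I|_*\le\kappa$.
- (G2) $G_t$ is a sum of $O(I)$ terms $\pm p^v$ with $v\in\Gamma$ and $\|v\|\le2I$.

The second follows from $G_t=p^{t_j-t}F^0-F_t$ and $\|t_j-t\|\le2n^{2/3}$.

It remains to prove that $G_t\in\mathcal G$ for a constant $A$ independent of $\gamma$. We find one representation with small real coefficients and another with integer coefficients, and then combine them.

**[A representation with small real coefficients]**

By (G2), there is $C_3$, depending only on $P$, with $|\sigma(G_t)|\le K^{C_3I}$ for all $\sigma$ and large $I$.

For $\sigma\in\Sigma_2$, apply (♦) to $\chi_\sigma-\chi$. There must be $z_\sigma\in\Gamma$ with $\chi(z_\sigma)>0$ and $\chi_\sigma(z_\sigma)<\chi(z_\sigma)$. Choose $\lambda\in(0,1)$ with $\chi_\sigma(z_\sigma)<\lambda\chi(z_\sigma)$ for all these $\sigma$. After replacing each $z_\sigma$ by a positive integer multiple, we have
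$$C_3+\chi_\sigma(z_\sigma)\le\lambda\chi(z_\sigma).$$
For $\sigma\in\Sigma_1$, put $z_\sigma=v_0$ and use (G1). In both cases,
$$|\sigma(G_t/p^{Iz_\sigma})|=O\big(K^{\lambda\chi(Iz_\sigma)}\big).$$

Take the element of $\mathbb F_{\mathbb R}$ with component $\sigma(G_t/p^{Iz_\sigma})$ at $\sigma$ and zero elsewhere. Expand it in the basis $(p^b)$, multiply by $p^{Iz_\sigma}$, and sum over $\sigma$. This gives an identity in $\mathbb F_{\mathbb R}$,
$$G_t=\sum_v g'_vp^v,\qquad g'_v\in\mathbb R,\qquad|g'_v|=O(K^{\lambda\chi(v)}),\tag{14}$$
supported on $\bigcup_\sigma(Iz_\sigma+\mathcal B)$.

**[A representation with integer coefficients]**

Let $\mathfrak a$ be the additive group generated by the $p^v$ with $v\in\Gamma$ and $\chi(v)>0$. We claim that $1\in\mathfrak a$. The argument is an instance of the valuation criterion of Bieri and Strebel [11].

If the claim fails, then $\mathfrak a$ is a nonzero proper ideal of the ring $\mathbb Z+\mathfrak a$. By Chevalley's extension theorem, it lies in the maximal ideal of a valuation ring of $\mathbb F$. Nontrivial valuations of a number field are discrete. Hence there is an integer-valued valuation $\nu$ with $\nu(p^v)>0$ whenever $\chi(v)>0$. By (♦), the form $v\mapsto\nu(p^v)$ is a positive multiple of $\chi$. This makes $\chi(\Gamma)$ cyclic, contrary to our assumption.

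We can therefore fix a finite identity $1=\sum_v r_vp^v$ with $r_v\in\mathbb Z$ and $\chi(v)>0$ in every term. Multiply the expression in (G2) by the $(\ell I)$-th power of this identity, where $\ell$ is a sufficiently large constant integer. We obtain
$$G_t=\sum_v g''_vp^v,\qquad g''_v\in\mathbb Z,\tag{15}$$
in which every exponent satisfies $\chi(v)\ge I$ and $\|v\|=O(I)$.

**[Rounding]**

Choose $A_0\ge1$, independent of $I$ and $\gamma$, so that the convex set
$$\Omega=\{v\in\Gamma_{\mathbb R}:\|v\|\le A_0I,\ \chi(v)\ge I/A_0\}$$
contains the support of $g''$ and all points $Iz_\sigma$. Let $V$ be the set of points of $\Gamma$ within distance $1$ of $\Omega$, and put $V'=V+\mathcal B$. Both $g'$ and $g''$ are supported on $V'$.

Every point of $\Gamma_{\mathbb R}$ is within distance $1$ of $\Gamma$. By following a segment in $\Omega$, we can therefore join any two points of $V$ by a chain in $V$ with steps of norm at most $3$.

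Define $\pi:\mathbb R^{V'}\to\mathbb F_{\mathbb R}$ by $\pi(g)=\sum_v g_vp^v$. For $v,v'\in V$ with $\|v-v'\|\le3$ and $b\in\mathcal B$, express $p^{v'+b}$ in the rational basis $(p^{v+b'})_{b'\in\mathcal B}$ and clear denominators. This gives an integer vector in $\ker\pi$, which we call a *local relation*. Its entries depend only on $v'-v$ and $b$, so they are bounded independently of $I$.

The local relations span $\ker\pi$. Indeed, modulo their span, the chains above move any vector onto a single fixed translate $v_1+\mathcal B$, and $\pi$ is injective on vectors supported there.

By (14) and (15), $g''-g'\in\ker\pi$. Write it as $\sum_l\alpha_l\omega_l$, with real $\alpha_l$ and at most $|V'|=O(I^{k-1})$ local relations $\omega_l$. The integer vector
$$g=g''-\sum_l\lfloor\alpha_l\rfloor\omega_l=g'+\sum_l(\alpha_l-\lfloor\alpha_l\rfloor)\omega_l$$
satisfies $\pi(g)=G_t$ and
$$|g_v|=O\big(K^{\lambda\chi(v)}+I^{k-1}\big).$$

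Fix $A>\max\{2A_0,1/(1-\lambda)\}$. For large $I$, all three conditions in (5) hold on $V'$, so $G_t\in\mathcal G$. The choice of $A$ did not involve $\gamma$. We may thus take $\gamma$ from Lemma 1 and apply that lemma with $\eta=0$. ∎

## VI. Discussion

The exponent $k$ in Theorem 4 has a counting interpretation. The probability of an event is a polynomial with $\Theta(n^{k-1})$ coefficients, most of which can take exponentially many values. There are $\exp(\Theta(n^k))$ such polynomials, and the threshold is the reciprocal of this number, up to a constant in the exponent.

For $k\ge3$, the hypothesis of Theorem 4 cannot be weakened to algebraic independence of the coordinates of $\xi$. Take any positive sequence $(\epsilon_n)$. For an integer $r\ge2$, consider the sources for which some $n\ge r$ and some mapping satisfy
$$\bar d<\epsilon_n,\qquad nH-\mathbb E[L]<\left(\tfrac12+\tfrac1r\right)\log n.$$
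This set is open by continuity and dense by Theorem 5. Algebraic independence also holds on a countable intersection of dense open sets. By Baire's theorem, some source has algebraically independent ratios and satisfies $R_n(\epsilon_n)\le(\frac12+o(1))\log n$ along a subsequence. With $\epsilon_n=\exp(-n^{k+1})$, conclusion (b) fails for this source.

There is also a relation to compression. In the settings of Theorem 4(a) and Theorem 5, the longest mean output agrees, up to a bounded term, with the shortest mean length of a one-to-one source code (Theorem 2).

## VII. Conclusion

For almost every memoryless source on $k\ge3$ letters, a positive average variational distance between $\exp(-cn^k)$ and $p_{\min}^n/2$ saves $\frac{k-2}{2}\log n+O(1)$ digits over exact generation. A distance below $\exp(-Cn^k)$ saves nothing. For every nonuniform algebraic source, exact generation already attains the redundancy $\frac12\log n+O(1)$. We have not matched the constants $c$ and $C$, and the behavior between the two thresholds remains open.

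## Appendix A: Proof of Lemma 2

We build polynomials with values at every scale and then expand $z$ greedily. Approximating scale by scale is a familiar idea, for example from the Solovay–Kitaev theorem [12].

**1) Small values.** Consider the polynomials of degree at most $S/3$ with integer coefficients in $[0,e^{S/3}]$. There are at least $\exp((S/3)^k/(k-1)!)$ of them, and their values at $\xi$ lie in an interval of length $e^{O(S)}$. For large $S$, the difference of any two has size at most $S$.

Since $k\ge2$, the pigeonhole principle and (1) give constants $S_0>0$ and $0<c_0<C_0$ with the following property. For every real $S\ge S_0$, some nonzero $Q$ satisfies
$$\operatorname{sz}(Q)\le S,\qquad c_0S^k\le-\ln|Q(\xi)|\le C_0S^k.\tag{16}$$

**2) Values at a prescribed scale.** Put $y_0=C_0S_0^k$ and $\theta=c_0/C_0$. Start with any $y\ge0$. If $y>y_0$, apply (16) with $S=(y/C_0)^{1/k}$, and replace $y$ by
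$$y+\ln|Q(\xi)|\in[0,(1-\theta)y].$$
Repeat until the remaining value is at most $y_0$. Let $Q_y$ be the product of the chosen polynomials, with its sign adjusted so that $Q_y(\xi)>0$. The empty product is $1$. In terms of the initial $y$,
$$e^{-y}\le Q_y(\xi)\le e^{y_0-y},\qquad\operatorname{sz}(Q_y)\le\sum_{l\ge0}\left(\frac{(1-\theta)^ly}{C_0}\right)^{1/k}=C_1y^{1/k}\tag{17}$$
for a constant $C_1$.

**3) Greedy expansion.** Let $M=\lfloor(S/(3C_1))^k\rfloor$. Start from $z<1=Q_0(\xi)$. For $j=1,\dots,M$, subtract the largest integer multiple $a_jQ_j(\xi)$ that leaves a nonnegative remainder. The remainder before step $j$ is below $Q_{j-1}(\xi)$, so (17) gives $0\le a_j\le e^{y_0+1}$.

The polynomial $Q=\sum_{j=1}^Ma_jQ_j$ then satisfies
$$0\le z-Q(\xi)<e^{y_0-M},\qquad\operatorname{sz}(Q)\le2C_1M^{1/k}+\ln M+y_0+1.$$
For large $S$, its size is at most $S$ and the error is at most $\exp(-c_2S^k)$, with $c_2=\frac12(3C_1)^{-k}$. ∎
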